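# A SINGLE-SUBSEQUENCE PROOF OF CONVERGENCE FOR CONDITIONAL SUBGRADIENT METHODS IN QUASI-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yu, Li and Yang introduced a conditional subgradient method for minimizing a continuous quasi-convex function over a closed convex subset of $\mathbb{R}^n$, where a minimizer is assumed to exist. We give a short, self-contained proof of their convergence theorem for diminishing stepsizes, without their Hölder condition. One subsequence of the iterates approaches the minimum value and also controls the distance of the whole sequence from the solution set, which tends to zero when the objective is coercive. If the stepsizes are also square summable, the iterates converge unless they are optimal infinitely often. An example shows that this exception, absent from the original statement, cannot be dropped. The same two lemmas give the results for constant and dynamic stepsizes under the Hölder condition, finite convergence for suitable stepsizes when the solution set has an interior point, and the results for the inexact method with bounded errors.

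2010 *Mathematics Subject Classification.* Primary, 65K05, 90C26; Secondary, 49M37.

*Key words and phrases.* Conditional subgradient method; quasi-convex optimization; diminishing stepsize; $\epsilon$-subgradient method.

## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X, \tag{1.1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ is continuous and quasi-convex and $X\subseteq\mathbb{R}^n$ is closed and convex. Its solution set $X^*$ is assumed nonempty, and $f_*$ is its optimal value.

The classical convergence theory of subgradient methods is due to Shor [11] and Polyak [10], among others. Kiwiel [5] developed it for quasi-convex objectives. For convex problems, Larsson, Patriksson and Strömberg [7] reduced zig-zagging along the boundary of $X$ by adding a normal vector to the search direction. Hu, Yu, Li and Yang [2] adapted this idea to (1.1) through the iteration

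$$x_{k+1}:=P_X\big(x_k-v_k(g_k+\mu_k)\big), \tag{1.2}$$

where $g_k$ is a unit normal to $\{y:f(y)<f(x_k)\}$ at $x_k$, and $\mu_k$ is a unit or zero normal to $X$ at $x_k$.

Their main theorem [2, Theorem 3.4] assumes a Hölder condition and stepsizes with $v_k\to0$ and $\sum v_k=\infty$. It asserts that (i) $\liminf f(x_k)=f_*$; (ii) $\operatorname{dist}(x_k,X^*)\to0$ and $f(x_k)\to f_*$ if $f$ is coercive; and (iii) $\{x_k\}$ converges to a solution if $\sum v_k^2<\infty$.

The proof in [2] imports an inequality of Konnov [6] and obtains (i) from a lemma on weighted averages. It then proves (ii) by a separate trapping argument. For each tolerance $\sigma$, a two-case analysis confines the iterates to a neighborhood of $X^*$ whose radius $\rho(\sigma)$ is measured on a sublevel set, and finally $\rho(\sigma)\to0$. This pattern goes back to [11, Theorem 2.2] and is used again in [3, Theorem 3.2]. The inexact method needs a second, longer trapping argument in [2]. Later work [12, 1] places such results in an abstract framework built on a basic inequality. Assertion (i) alone has short proofs; see [10] and, for bounds on the best objective value, [9, Section 2].

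Our proof obtains (i) and (ii) from one construction. We compare $x_k$ with a single test point $y_k$ near $X^*$ and let $K$ be the set of indices with $f(x_k)\le f(y_k)$. With the right choice of $y_k$, the distance to $X^*$ drops so fast outside $K$ that $K$ must be infinite. The objective values converge along $K$, and the distance cannot grow anywhere else. This removes Konnov's inequality, the averaging lemma, the family of trapping neighborhoods and the limit in $\sigma$. The inexact method needs no further idea.

Several ingredients are borrowed. Test points of the form $z+rg_k$ are classical; see [9, Lemma 1] and the proof of [2, Theorem 3.6]. Looking back to the last exceptional index underlies Shor's argument and Maingé's lemma [8, Lemma 3.1], which are the closest antecedents of Lemma 3.2 below. The sequence (2.2) is the Abel–Dini device, and the argument for (iii) is the usual quasi-Fejér one. For $\mu_k=0$, convergence without a Hölder condition is already in [5]. Our contribution is the choice of $K$, which merges the separate stages of the earlier proofs.

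Assertion (iii) is false if read literally, because the algorithm of [2] does not stop at a solution.

**Example 1.1.** Let $X=\mathbb{R}$, $f(x)=\max\{|x|-1,0\}$, $x_0=0$ and $v_k=1/(k+2)$. Then $X^*=[-1,1]$, and $f=\operatorname{dist}(\cdot,X^*)$ satisfies every hypothesis of [2]. At a point of $X^*$ the strict sublevel set is empty, so $g_k=1$ and $g_k=-1$ are both admissible, while $\mu_k=0$. Move right until $x_k\ge\frac12$, then left until $x_k\le-\frac12$, and repeat. Each phase ends because $\sum v_k=\infty$, and the iterates stay in $X^*$ because $v_k\le\frac12$. Thus $\{x_k\}$ diverges although $\sum v_k^2<\infty$.

The proof of (iii) in [2] tacitly assumes that no iterate is optimal, since it sums an inequality established only for $x_k\notin X^*$. We prove (iii) whenever only finitely many iterates are optimal, and show that $\operatorname{dist}(x_k,X^*)\to0$ in the remaining case. All other assertions of the convergence theorems of [2] are proved in full.

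Section 2 fixes notation, Section 3 treats the exact method, and Section 4 treats the inexact one. Our theorems carry the same numbers as their counterparts in [2].

## 2. Notations and preliminary results

We write $\mathbf B(x,r)$ for the closed Euclidean ball with center $x$ and radius $r$, and $\mathbf B$ and $\mathbf S$ for the closed unit ball and the unit sphere. The projection $P_X$ onto $X$ is nonexpansive. The normal cone to $X$ at $x$ is

$$N_X(x):=\{\mu:\langle\mu,y-x\rangle\le0\ \text{ for all }y\in X\}.$$

A function is quasi-convex if its sublevel sets are convex, and coercive if it tends to $+\infty$ as $\|x\|\to\infty$.

**Definition 2.1** ([4, 5])**.** For $\epsilon\ge0$, the $\epsilon$-quasi-subdifferential of $f$ at $x$ is

$$\partial^*_\epsilon f(x):=\{g:\langle g,y-x\rangle\le0\ \text{ whenever }f(y)<f(x)-\epsilon\}.$$

The quasi-subdifferential is $\partial^*f(x):=\partial^*_0f(x)$.

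By quasi-convexity and separation, these sets contain unit vectors. Quasi-convexity has no other role below.

**Definition 2.2.** The Hölder condition of order $p>0$ with modulus $L>0$ is

$$f(x)-f_*\le L\operatorname{dist}^p(x,X^*)\quad\text{for all }x\in\mathbb{R}^n. \tag{2.1}$$

We assume (2.1) only where it is stated. The standing assumption is the following.

- $f$ is continuous and quasi-convex, $X$ is closed and convex, and $X^*\ne\emptyset$.

Given positive stepsizes with $\sum v_k=\infty$, put

$$\delta_k:=(v_0+\dots+v_k)^{-1/2}. \tag{2.2}$$

Then $\delta_k\downarrow0$ and $\sum\delta_kv_k=\infty$, because $\sum_{k\le m}\delta_kv_k\ge\delta_m\sum_{k\le m}v_k=1/\delta_m$.

## 3. Conditional subgradient method and convergence analysis

**Algorithm 3.1.** Given $x_k$ and a stepsize $v_k$, choose $g_k\in\partial^*f(x_k)\cap\mathbf S$ and $\mu_k\in N_X(x_k)\cap\mathbf B$, and define $x_{k+1}$ by (1.2).

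This includes the algorithm of [2], where $\mu_k$ is a unit vector on the boundary of $X$ and zero in its interior. Since $x_1\in X$, we discard the initial point if necessary and assume $x_0\in X$. Three stepsize rules are considered.

(a) *Constant:* $v_k=v>0$.

(b) *Diminishing:* $v_k>0$, $v_k\to0$ and $\sum v_k=\infty$.

(c) *Dynamic*, under (2.1): $v_k=\frac{\gamma_k}{4}\big(\frac{f(x_k)-f_*}{L}\big)^{1/p}$, where $0<\underline\gamma\le\gamma_k\le\overline\gamma<2$.

In this section $\{x_k\}$ is generated by Algorithm 3.1. We begin with the estimate for one step.

**Lemma 3.1.** *Let $z\in X$ and $r\ge0$. If $f(z+rg_k)<f(x_k)$, then*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2v_k(r-2v_k). \tag{3.1}$$

*Proof.* Definition 2.1 gives $\langle g_k,z+rg_k-x_k\rangle\le0$, that is, $\langle g_k,x_k-z\rangle\ge r$. Also $\langle\mu_k,x_k-z\rangle\ge0$ and $\|g_k+\mu_k\|\le2$. Hence

$$\|x_{k+1}-z\|^2\le\|x_k-z-v_k(g_k+\mu_k)\|^2\le\|x_k-z\|^2-2v_kr+4v_k^2.\qquad\square$$

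The next lemma selects the subsequence.

**Lemma 3.2.** *Suppose that $v_k>0$ and $\sum v_k=\infty$. Let $Z\subseteq X$ be nonempty and closed, and put $d_k:=\operatorname{dist}(x_k,Z)$. There are points $y_k$ with $\operatorname{dist}(y_k,Z)\le2v_k+\delta_k$ and an infinite set $K\subseteq\mathbb N$ such that*

$$f(x_k)\le f(y_k)\quad\text{for all }k\in K, \tag{3.2}$$

$$\limsup_{k\to\infty}d_k\le\limsup_{K\ni k\to\infty}(d_k+2v_k). \tag{3.3}$$

*Proof.* Let $z_k$ be a point of $Z$ nearest to $x_k$, and set

$$y_k:=z_k+(2v_k+\delta_k)g_k,\qquad K:=\{k:f(x_k)\le f(y_k)\}.$$

For $k\notin K$, Lemma 3.1 gives

$$d_{k+1}^2\le\|x_{k+1}-z_k\|^2\le d_k^2-2\delta_kv_k.$$

Since $\sum\delta_kv_k=\infty$, this cannot hold for all large $k$, so $K$ is infinite. If $j$ is the last element of $K$ before $m$, the same inequality and $\|x_{j+1}-x_j\|\le2v_j$ give $d_m\le d_{j+1}\le d_j+2v_j$. As $j\to\infty$ with $m$, (3.3) follows. $\square$

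The bound for constant stepsizes is immediate.

**Theorem 3.3.** *Under (2.1) and the constant stepsize rule, $\liminf_{k\to\infty}f(x_k)\le f_*+L(2v)^p$.*

*Proof.* Lemma 3.2 with $Z=X^*$ gives $f(x_k)\le f(y_k)\le f_*+L(2v+\delta_k)^p$ for all $k\in K$. $\square$

We now prove the main theorem. It does not require (2.1).

**Theorem 3.4.** *Under the diminishing stepsize rule, the following hold.*

(i) $\liminf_{k\to\infty}f(x_k)=f_*$.

(ii) *If $f$ is coercive, then $\operatorname{dist}(x_k,X^*)\to0$ and $f(x_k)\to f_*$.*

(iii) *If $\sum v_k^2<\infty$, then either $x_k\in X^*$ for infinitely many $k$, or $\{x_k\}$ converges to a point of $X^*$.*

*Proof.* Apply Lemma 3.2 to a nonempty compact set $Z\subseteq X^*$. Since $\operatorname{dist}(y_k,Z)\to0$, continuity gives $f(y_k)\to f_*$. By (3.2) and $x_k\in X$,

$$f(x_k)\to f_*\quad\text{along }K. \tag{3.4}$$

(i) Take $Z$ to be a single point.

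(ii) Take $Z=X^*$, which is compact. By (3.4) and coercivity, $\{x_k\}_{k\in K}$ is bounded and its cluster points lie in $X^*$. So $d_k\to0$ along $K$, and (3.3) gives $d_k\to0$. Continuity then gives $f(x_k)\to f_*$.

(iii) Suppose that $x_k\notin X^*$ for all large $k$, and let $z\in X^*$. By Lemma 3.1 with $r=0$, the sequence $\|x_k-z\|^2+4\sum_{i\ge k}v_i^2$ is eventually nonincreasing, so $\|x_k-z\|$ converges. Thus $\{x_k\}$ is bounded, and by (i) it has a cluster point $\bar x\in X^*$. Taking $z=\bar x$ gives $x_k\to\bar x$. $\square$

The dynamic rule needs only Lemma 3.1.

**Theorem 3.5.** *Under (2.1) and the dynamic stepsize rule, $\{x_k\}$ converges to a point of $X^*$.*

*Proof.* Fix $c$ with $2<c<4/\overline\gamma$, and let $z\in X^*$. If $x_k\notin X^*$, then

$$f(z+cv_kg_k)-f_*\le L(cv_k)^p=(c\gamma_k/4)^p\,(f(x_k)-f_*)<f(x_k)-f_*.$$

Lemma 3.1 with $r=cv_k$ therefore gives

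$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2(c-2)v_k^2.$$

This also holds if $x_k\in X^*$, for then $v_k=0$. Hence $\|x_k-z\|$ converges and $v_k\to0$. Since $\gamma_k\ge\underline\gamma$, it follows that $f(x_k)\to f_*$. So $\{x_k\}$ has a cluster point $\bar x\in X^*$, and taking $z=\bar x$ gives $x_k\to\bar x$. $\square$

Finite convergence follows by placing the test points inside $X^*$.

**Theorem 3.6.** *Let $\mathbf B(x^*,\sigma)\subseteq X^*$ with $\sigma>0$. If the stepsize is a constant $v\in(0,\sigma/2)$ or is diminishing, then $x_k\in X^*$ for some $k$.*

*Proof.* Apply Lemma 3.2 with $Z=\{x^*\}$. For large $k\in K$ we have $2v_k+\delta_k\le\sigma$, so $y_k\in X^*$ and $f(x_k)\le f(y_k)=f_*$. $\square$

**Remark 3.7.** If the method is stopped at the first optimal iterate, Theorem 3.4(iii) says that it terminates at a solution or converges to one. Without a stopping rule, Example 1.1 shows that the first alternative in (iii) cannot be omitted.

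Even in that alternative, $d_k:=\operatorname{dist}(x_k,X^*)$ tends to zero. Indeed, $d_{k+1}^2\le d_k^2+4v_k^2$ for every $k$. This follows from Lemma 3.1 with $r=0$ if $x_k\notin X^*$, and from $\|x_{k+1}-x_k\|\le2v_k$ otherwise. Hence $d_m^2\le4\sum_{i\ge k}v_i^2$ whenever $x_k\in X^*$ and $m\ge k$, and such $k$ can be taken arbitrarily large. In particular, the original form of (iii) is true when the solution is unique.

## 4. Conditional $\epsilon$-subgradient method and convergence analysis

**Algorithm 4.1.** Given errors $\epsilon_k\ge0$, proceed as in Algorithm 3.1, but choose $g_k\in\partial^*_{\epsilon_k}f(x_k)\cap\mathbf S$.

In this section $\{x_k\}$ is generated by Algorithm 4.1, and $\epsilon:=\limsup_{k\to\infty}\epsilon_k$ is finite. The two lemmas carry over with $f(x_k)-\epsilon_k$ in place of $f(x_k)$.

**Lemma 4.1.** *Let $z\in X$ and $r\ge0$. If $f(z+rg_k)<f(x_k)-\epsilon_k$, then (3.1) holds.*

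*Proof.* Definition 2.1 again gives $\langle g_k,x_k-z\rangle\ge r$, which is the only use of $f$ in the proof of Lemma 3.1. $\square$

**Lemma 4.2.** *Lemma 3.2 holds for Algorithm 4.1 with (3.2) replaced by*

$$f(x_k)\le f(y_k)+\epsilon_k\quad\text{for all }k\in K. \tag{4.1}$$

*Proof.* In the proof of Lemma 3.2, keep the definition of $y_k$, put $K:=\{k:f(x_k)\le f(y_k)+\epsilon_k\}$, and use Lemma 4.1 for $k\notin K$. $\square$

**Theorem 4.3.** *Under (2.1) and the constant stepsize rule, $\liminf_{k\to\infty}f(x_k)\le f_*+L(2v)^p+\epsilon$.*

*Proof.* Lemma 4.2 with $Z=X^*$ gives $f(x_k)\le f_*+L(2v+\delta_k)^p+\epsilon_k$ for all $k\in K$. $\square$

**Theorem 4.4.** *Let $X_\epsilon:=\{x\in X:f(x)\le f_*+\epsilon\}$. Under the diminishing stepsize rule, the following hold.*

(i) $\liminf_{k\to\infty}f(x_k)\le f_*+\epsilon$.

(ii) *If $f$ is coercive and $\rho(\epsilon):=\max_{x\in X_\epsilon}\operatorname{dist}(x,X^*)$, then*

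$$\liminf_{k\to\infty}\operatorname{dist}(x_k,X_\epsilon)=0\quad\text{and}\quad\lim_{k\to\infty}\operatorname{dist}\big(x_k,X^*+\rho(\epsilon)\mathbf B\big)=0.$$

*Proof.* Apply Lemma 4.2 to a nonempty compact set $Z\subseteq X^*$. As before $f(y_k)\to f_*$, so (4.1) gives

$$\limsup_{K\ni k\to\infty}f(x_k)\le f_*+\epsilon.$$

(i) Take $Z$ to be a single point.

(ii) Take $Z=X^*$. By coercivity, $\{x_k\}_{k\in K}$ is bounded and its cluster points lie in $X_\epsilon$. This proves the first assertion and shows that $\limsup_{K\ni k\to\infty}d_k\le\rho(\epsilon)$. By (3.3), $\limsup_{k\to\infty}d_k\le\rho(\epsilon)$. This is the second assertion, since $\operatorname{dist}(x_k,X^*+\rho(\epsilon)\mathbf B)=\max\{d_k-\rho(\epsilon),0\}$. $\square$

## References

[1] Y. H. Hu, J. W. Li and C. K. W. Yu, *Convergence rates of subgradient methods for quasi-convex optimization problems*, Comput. Optim. Appl. **77** (2020); arXiv:1910.10879.

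[2] Y. H. Hu, C. K. W. Yu, C. Li and X. Q. Yang, *Conditional subgradient methods for constrained quasi-convex optimization problems*, J. Nonlinear Convex Anal. **17** (2016).

[3] Y. H. Hu, C. K. W. Yu and X. Q. Yang, *Incremental subgradient methods for minimizing the sum of quasi-convex functions*, arXiv:1710.06073.

[4] Y. H. Hu, X. Q. Yang and C.-K. Sim, *Inexact subgradient methods for quasi-convex optimization problems*, European J. Oper. Res. **240** (2015), 315–327.

[5] K. C. Kiwiel, *Convergence and efficiency of subgradient methods for quasiconvex minimization*, Math. Program. **90** (2001), 1–25.

[6] I. V. Konnov, *On convergence properties of a subgradient method*, Optim. Methods Softw. **18** (2003), 53–62.

[7] T. Larsson, M. Patriksson and A.-B. Strömberg, *Conditional subgradient optimization – Theory and applications*, European J. Oper. Res. **88** (1996), 382–403.

[8] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

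[9] Y. Nesterov, *Primal subgradient methods with predefined step sizes*, J. Optim. Theory Appl. (2024), doi:10.1007/s10957-024-02456-9. Numbering refers to arXiv:2311.13838.

[10] B. T. Polyak, *A general method for solving extremum problems*, Soviet Math. Dokl. **8** (1967), 593–597.

[11] N. Z. Shor, *Minimization Methods for Non-differentiable Functions*, Springer-Verlag, New York, 1985.

[12] C. K. W. Yu, Y. H. Hu, X. Q. Yang and S. K. Choy, *Abstract convergence theorem for quasi-convex optimization problems with applications*, Optimization **68** (2019), doi:10.1080/02331934.2018.1455831.
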